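# A short proof of strong convergence of the cyclic damped projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Su and Wang proposed a cyclic damped iteration for the split common fixed-point problem. Their theorem asserts strong convergence to the solution of least norm, for a consistent problem with directed operators that satisfy the demiclosedness principle and under mild conditions on the parameters. We give a short, self-contained proof under exactly their hypotheses. The idea is that, up to any prescribed tolerance, every sufficiently late cycle contracts the squared error, since otherwise there would be a solution of smaller norm. No lemma on real recurrences and no distinction between monotone and non-monotone errors is needed.

## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq\mathcal H$ and $Q\subseteq\mathcal K$ be closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] for this problem converges only weakly in general. Wang and Xu [3] obtained convergence in norm by damping it, in the manner of Eicke [4]:
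$$x_{n+1}=P_C\big[(1-\alpha_n)\big(x_n-\lambda A^*(I-P_Q)Ax_n\big)\big].\tag{1}$$
A relaxed form of (1) was studied by Dang and Gao [5].

Replacing $C$ and $Q$ by intersections of fixed-point sets leads to the split common fixed-point problem (SCFP) of Censor and Segal [6]. Cui, Su and Wang [7] extended (1) to the SCFP, using one pair of directed operators per step in cyclic order. Their main result is Theorem 1 below. Its proof in [7] splits into two cases by Maingé's method [8] and also uses Xu's lemma on real sequences [9].

Other work packages this type of reasoning into a single lemma with a hypothesis on subsequences; see Saejung and Yotkaew [10], He and Yang [11] and, for a recent variant, [12, Lemma 3.1]. There are also general strong convergence theorems for sequences of quasi-nonexpansive operators [13-15]. Cyclic order needs care, however, because a small residual at one step gives information about only one pair of operators. For instance, Cegielski, Reich and Zalas [15] note that their weak regularity hypothesis excludes cyclic control, which they treat under additional bounded regularity assumptions.

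In this paper we prove the theorem of [7] directly. Let $z$ be the solution of least norm, let $p$ be the length of a cycle, and let $\varepsilon>0$. Under the hypotheses of the theorem we show that, for all large $n$,
$$\|x_{n+p}-z\|^2-\varepsilon\le\big(\|x_n-z\|^2-\varepsilon\big)\prod_{j=n}^{n+p-1}(1-\alpha_j\beta_j),$$
where $\alpha_j$ and $\beta_j$ are the damping and relaxation parameters. Convergence follows by iterating this inequality.

The individual ingredients are familiar. The passage from vanishing residuals over a cycle to a solution is standard and occurs in Case 1 of [7]. Comparing iterates one period apart goes back at least to Bauschke [16]. Subtracting $\varepsilon$ and forming a product is the usual way to prove Xu's lemma, and weak lower semicontinuity of the norm is the classical tool for identifying limits in Tikhonov regularization [17]. Our contribution is to combine them in the inequality above, so that one compactness argument is enough.

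## 2 Preliminaries and notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\operatorname{Fix}(T)$ for the fixed-point set of $T$, and $P_C$ for the metric projection onto $C$. For a fixed positive integer $p$, the symbol $[n]$ denotes the element of $\{1,\dots,p\}$ congruent to $n$ modulo $p$.

**Definition 1** An operator $T$ on a Hilbert space, with $\operatorname{Fix}(T)\ne\emptyset$, is *directed* if $\langle z-Tx,x-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Equivalently,
$$\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2.\tag{2}$$

For such an operator, $\operatorname{Fix}(T)=\bigcap_x\{z:\langle z-Tx,x-Tx\rangle\le0\}$; take $x=z$ to get the inclusion $\supseteq$. Hence $\operatorname{Fix}(T)$ is closed and convex.

**Definition 2** The operator $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ together imply $Tu=u$.

We shall use the Hilbert space identity
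$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2\tag{3}$$
and the following well-known estimate (*cf.* [6, 7, 18]).

**Lemma 1** *If $T:\mathcal K\to\mathcal K$ is directed, $Az\in\operatorname{Fix}(T)$ and $\lambda>0$, then for every $x\in\mathcal H$,*
$$\|x-\lambda A^*(I-T)Ax-z\|^2\le\|x-z\|^2-\lambda(2-\lambda\|A\|^2)\|(I-T)Ax\|^2.$$

*Proof* With $r=(I-T)Ax$, the left side equals $\|x-z\|^2-2\lambda\langle r,Ax-Az\rangle+\lambda^2\|A^*r\|^2$. Now $\langle r,Ax-Az\rangle\ge\|r\|^2$ by (2), and $\|A^*r\|\le\|A\|\|r\|$. □

## 3 The algorithm and its convergence

**Problem 1** Let $U_1,\dots,U_p$ on $\mathcal H$ and $T_1,\dots,T_p$ on $\mathcal K$ be directed operators, with every $I-U_i$ and $I-T_i$ demiclosed at zero. Find a point of
$$\Omega=\{x\in\mathcal H: U_ix=x\text{ and }T_iAx=Ax\text{ for }i=1,\dots,p\}.$$

The set $\Omega$ is closed and convex. When it is nonempty, $P_\Omega(0)$ is its element of least norm. The algorithm of [7] starts from any $x_1\in\mathcal H$ and sets
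$$x_{n+1}=(1-\beta_n)x_n+\beta_nU_{[n]}\big[(1-\alpha_n)\big(x_n-\lambda_nA^*(I-T_{[n]})Ax_n\big)\big],\tag{4}$$
where $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$.

**Theorem 1** (Cui-Su-Wang [7]) *Suppose that Problem 1 has a solution and that*

(i) $\liminf_n\beta_n>0$,

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$,

(iii) $0<\underline\lambda\le\lambda_n\le\overline\lambda<2/\|A\|^2$.

*Then the iterates (4) converge in norm to $P_\Omega(0)$.*

*Proof* Put $z=P_\Omega(0)$, $s_n=\|x_n-z\|^2$, $\gamma_n=\alpha_n\beta_n$ and $\kappa=\underline\lambda(2-\overline\lambda\|A\|^2)>0$. By (i) and (ii), $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Write
$$r_n=(I-T_{[n]})Ax_n,\quad v_n=x_n-\lambda_nA^*r_n,\quad y_n=(1-\alpha_n)v_n,\quad e_n=(I-U_{[n]})y_n.$$

We first estimate a single step. We have
$$\begin{aligned}
\|v_n-z\|^2&\le s_n-\kappa\|r_n\|^2,\\
\|y_n-z\|^2&\le(1-\alpha_n)\|v_n-z\|^2+\alpha_n\big(\|z\|^2-\|y_n\|^2\big),\\
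\|U_{[n]}y_n-z\|^2&\le\|y_n-z\|^2-\|e_n\|^2,\\
s_{n+1}&\le(1-\beta_n)s_n+\beta_n\|U_{[n]}y_n-z\|^2.
\end{aligned}$$
The first and third lines are Lemma 1, the third with $A=I$ and $\lambda=1$. The other two follow from (3); in the second, take $a=v_n-z$, $b=-z$ and use $(1-\alpha_n)\|v_n\|^2\ge\|y_n\|^2$. Combining the four lines gives
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\big(\|z\|^2-\|y_n\|^2\big)-c_n,\tag{5}$$
where $c_n=\beta_n\big[(1-\alpha_n)\kappa\|r_n\|^2+\|e_n\|^2\big]\ge0$. In particular $s_{n+1}\le\max\{s_n,\|z\|^2\}$, so $\{s_n\}$ is bounded, and hence so is $\{v_n\}$.

Next fix $\varepsilon>0$, and let $J_n=\{n,\dots,n+p-1\}$ and $q_n=\prod_{j\in J_n}(1-\gamma_j)$. We claim that
$$s_{n+p}-\varepsilon\le q_n(s_n-\varepsilon)\quad\text{for all large }n.\tag{6}$$

Suppose that the inequality fails for all $n$ in an infinite set $N$. For each $n\in N$ there is $m(n)\in J_n$ with $\|y_{m(n)}\|^2<\|z\|^2-\varepsilon$. Otherwise (5) would give $s_{j+1}-\varepsilon\le(1-\gamma_j)(s_j-\varepsilon)$ for every $j\in J_n$, and the inequality would hold at $n$. Passing to an infinite subset of $N$, we may assume that
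$$y_{m(n)}\rightharpoonup w,\qquad\|w\|^2\le\|z\|^2-\varepsilon.$$
Here and in the next paragraph, limits are taken as $n\to\infty$ in $N$.

We show that $w\in\Omega$. Sum (5) over $J_n$ and use the failure of the inequality in (6). Since $q_n\to1$,
$$\sum_{j\in J_n}c_j\le s_n-s_{n+p}+\|z\|^2\sum_{j\in J_n}\gamma_j\le(1-q_n)(s_n-\varepsilon)+\|z\|^2\sum_{j\in J_n}\gamma_j\to0.$$
By (i) and (ii), $r_j\to0$ and $e_j\to0$ uniformly for $j\in J_n$. The same is then true of
$$y_j-x_j=-\lambda_jA^*r_j-\alpha_jv_j\qquad\text{and}\qquad x_{j+1}-x_j=\beta_j(y_j-x_j-e_j).$$
Thus the diameter of $\{x_j,y_j:j\in J_n\}$, a set containing $y_{m(n)}$, tends to zero. Given $i\in\{1,\dots,p\}$, take $j=j(n)\in J_n$ with $[j]=i$. Then $y_j\rightharpoonup w$ and $Ax_j\rightharpoonup Aw$, while $(I-U_i)y_j=e_j\to0$ and $(I-T_i)Ax_j=r_j\to0$. Demiclosedness gives $U_iw=w$ and $T_iAw=Aw$. So $w\in\Omega$ and $\|w\|<\|z\|$, which is impossible. This proves (6).

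Finally, let (6) hold for $n\ge n_0$. For each $n\in J_{n_0}$, iteration gives
$$s_{n+kp}-\varepsilon\le(s_n-\varepsilon)\prod_{j=n}^{n+kp-1}(1-\gamma_j),$$
and the right side tends to zero as $k\to\infty$ because $\sum_j\gamma_j=\infty$. Hence $\limsup_ns_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to z$. □

**Remark 1** A proof of Theorem 1 by the sequence lemmas of [10, 11] needs a one-step estimate, a recurrence for whole cycles, and a compactness argument like ours to verify the hypothesis on subsequences. It then needs the lemma itself, which has its own proof. Here the compactness argument yields (6) directly, and only a product remains to be formed. Moreover, (5) contains $\|z\|^2-\|y_n\|^2$ where [7] has the inner product $2\langle z-y_n,z\rangle$. This makes a separate boundedness estimate unnecessary, and it lets us use the minimality of $\|z\|$ in place of the variational inequality for $P_\Omega$.

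**Remark 2** In Case 2 of the proof in [7], the residuals are shown to vanish only at the indices $n_k$ with $s_{n_k}\le s_{n_k+1}$, and the reader is then referred to Case 1. For $p>1$ a further argument is needed at that point, because these indices are not shown to meet every residue class modulo $p$. The issue does not arise above, since a failure of (6) controls all the residuals of a cycle.

## 4 Applications

Theorem 1 gives the two applications considered in [7]. The first is the multiple-set split feasibility problem [19].

**Corollary 2** *Let $C_i\subseteq\mathcal H$ and $Q_i\subseteq\mathcal K$ $(1\le i\le p)$ be closed convex sets such that $\Omega=\bigcap_i\big(C_i\cap A^{-1}(Q_i)\big)$ is nonempty. Under (i)-(iii), the iterates (4) with $U_i=P_{C_i}$ and $T_i=P_{Q_i}$ converge in norm to $P_\Omega(0)$.*

*Proof* A metric projection $P_C$ is directed and has fixed-point set $C$. If $u_n\rightharpoonup u$ and $u_n-P_Cu_n\to0$, then $P_Cu_n\rightharpoonup u$, and $u\in C$ because $C$ is weakly closed. So Theorem 1 applies. □

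The second concerns the operators studied by Moudafi [20]. For $\nu<1$, an operator $S$ with a fixed point is *$\nu$-demicontractive* if $\|Sx-z\|^2\le\|x-z\|^2+\nu\|x-Sx\|^2$ for all $x$ and all $z\in\operatorname{Fix}(S)$. Write $S^{(\tau)}=I-\tau(I-S)$.

**Corollary 3** *In Problem 1, let $U_i$ be $\nu_i$-demicontractive and $T_i$ be $\mu_i$-demicontractive instead of directed, and keep the demiclosedness assumption. Suppose that $\Omega\neq\emptyset$, that $\{\alpha_n\}\subset(0,1)$ satisfies (ii), and that $0<\tau_i\le(1-\nu_i)/2$ and $0<\rho_i<(1-\mu_i)/\|A\|^2$ for each $i$. Then, for any $x_1\in\mathcal H$, the iterates*
$$x_{n+1}=U_{[n]}^{(\tau_{[n]})}\big[(1-\alpha_n)\big(x_n-\rho_{[n]}A^*(I-T_{[n]})Ax_n\big)\big]$$
*converge in norm to $P_\Omega(0)$.*

*Proof* Expanding the square in the definition gives $\langle x-Sx,x-z\rangle\ge\frac{1-\nu}{2}\|x-Sx\|^2$. Hence $S^{(\tau)}$ satisfies (2) for $0<\tau\le(1-\nu)/2$. Relaxation changes neither the fixed points nor demiclosedness. Put $\sigma_i=(1-\mu_i)/2$ and apply Theorem 1 to $U_i^{(\tau_i)}$ and $T_i^{(\sigma_i)}$, with $\beta_n=1$ and $\lambda_n=\rho_{[n]}/\sigma_{[n]}$. □
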